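# Inference for All Gene Contrasts in the Two-Way Semi-Linear Model with Dependent Arrays and Gene-Specific Intensities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The two-way semi-linear model treats the normalization of microarrays and the estimation of gene effects as one regression problem. Huang, Wang and Zhang (2005) proved that its least squares contrasts are asymptotically normal, uniformly in the contrast, when the errors are normal, the arrays are independent and the intensities on each array are exchangeable. In practice each gene has its own intensity level, so the arrays are strongly dependent. We allow this. We assume that the genes are independent, that the intensities lie in $[0,1]$ with bounded average density, and that their average joint law is bounded below on a diagonal band whose width $\tau$ may tend to zero.

Consider $n$ arrays, $J$ genes, normal errors and normalization curves of Hölder smoothness $\alpha$. If $n\log^{2\alpha}(nJ)=o(J^{2\alpha-1})$ and $\tau\ge C\log(nJ)/J$, then spline least squares with order $J/\log(nJ)$ knots is asymptotically normal for all contrasts at once, including contrasts selected from the intensities. We give an explicit bound for each standard error, and a Berry–Esseen bound for independent non-normal errors. When the intensities of each gene differ by $O(\tau)$ and $J\tau^{2\alpha+1}\ge1$, the standard error bound has the minimax order for every contrast. In balanced experiments the restriction on $n$ is sharp up to the logarithmic factor: if $n/J^{2\alpha-1}\to\infty$, there is an admissible intensity distribution under which no estimator attains this accuracy. Finally, for errors with bounded covariance, we prove the extension to Lindeberg's condition that Huang, Wang and Zhang anticipated under their own conditions.

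KEY WORDS: Berry–Esseen bound; correlated intensities; information operator; microarray; minimax estimation; semiparametric regression; spline.

## 1. Introduction

A cDNA microarray records, for each of thousands of genes, a log-ratio of two fluorescence signals and an average log-intensity. The log-ratio carries a bias that depends on the intensity and changes from one array to the next. This bias must be removed before genes are compared, and the error made in removing it enters every comparison.

Huang, Wang and Zhang (2005), hereafter HWZ, introduced the two-way semi-linear model (TW-SLM) to estimate the bias curves and the gene effects together. Their main theorem gives a normal approximation for the semiparametric least squares estimator (SLSE), uniformly over linear contrasts of the gene effects. Huang and Zhang (2005) gave a companion theory in which the number of arrays is large relative to the spline dimension. Fan, Peng and Huang (2005) studied a related model with replicated genes. Kosorok and Ma (2007) showed that marginal p-values remain valid after normalization if the normalization error is uniformly small.

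HWZ assume that the intensity vectors of different arrays are independent, and that each is exchangeable over genes. A gene that is bright on one array is then no more likely than any other to be bright on the next. Jiang, Fan and Fan (2010) pointed out that observed intensities are instead almost identical across arrays, and that backfitting becomes unstable as a result. They treated the gene effects as nuisance parameters and obtained pointwise normal limits for a new estimator of the curves. Their results do not cover contrasts of gene effects, or the SLSE.

We prove a uniform normal approximation for the SLSE with neither independence across arrays nor exchangeability across genes. These assumptions are replaced by independence of the genes and a local overlap condition on their average intensity distribution, which allows the correlation between arrays to tend to one. The approximation holds conditionally on the intensities, for all contrasts simultaneously. The price is that the curves must be undersmoothed. For normal errors, we show that a restriction of this kind is unavoidable, and that the resulting standard errors have the best possible order for each contrast when the intensities lie in a band that is not too narrow. When the genes are exchangeable, a much weaker bias condition suffices. Our result for that case contains the normal approximation of HWZ and extends it to non-normal errors.

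Section 2 describes the model, the estimator and the theorem of HWZ. Section 3 presents our results and relates them to earlier work. Section 4 discusses their limits. Proofs are in the Appendix.

## 2. The two-way semi-linear model

**2.1. The model** Let $y_{ij}$ and $x_{ij}$ be the log-ratio and log-intensity of gene $j$ on array $i$. The TW-SLM is
$$
y_{ij}=f_i(x_{ij})+z_i'\beta_j+\varepsilon_{ij},\qquad i\le n,\ j\le J, \tag{1}
$$
where $z_i\in\mathbb R^d$ is known and $d$ is fixed. The matrix $\beta$ with rows $\beta_j'$ belongs to $\Omega=\{b\in\mathbb R^{J\times d}:\mathbf e'b=0\}$, where $\mathbf e=(1,\dots,1)'$. A *contrast* is a nonzero $b\in\Omega$. We write $\langle a,b\rangle=\operatorname{trace}(a'b)$, $\|b\|^2=\langle b,b\rangle$ and $\|b\|_1=\sum_j\|b_j\|$.

The matrix $Z$ with rows $z_i'$ has full column rank. After a linear change of parameters, which affects neither the fit nor any standardized contrast, we may assume $Z'Z=I_d$. Put $H=ZZ'$, $\kappa_i=\|z_i\|^2$ and $\kappa=\max_i\kappa_i$. Then $\sum_i\kappa_i=d$. The experiment is *balanced* if $\kappa=d/n$.

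Let $Y$, $X$, $F$ and $\varepsilon$ be the $J\times n$ matrices with entries $y_{ij}$, $x_{ij}$, $f_i(x_{ij})$ and $\varepsilon_{ij}$. Write $\boldsymbol x_i$ for the intensities on array $i$, and $X_j=(x_{1j},\dots,x_{nj})'$ for those of gene $j$. With $k=\lceil\alpha\rceil-1$, let $\mathcal H(\alpha,M)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $M$ and whose $k$th derivative is Hölder continuous of order $\alpha-k$ with constant $M$.

**2.2. Structure of the semiparametric LS estimator** Each $f_i$ is fitted from a linear space $S_i$ that contains the constants. Let $Q_i$ be the projection onto $\{g(\boldsymbol x_i):g\in S_i\}$. Let $\mathcal Q$ act on $J\times n$ matrices by applying $Q_i$ to column $i$. The SLSE $\widehat\beta$ minimizes $\|(I-\mathcal Q)(Y-\beta Z')\|$ over $\Omega$, and the solution of least norm is taken in case of ties. The information operator on $\Omega$ is
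$$
\Lambda b=\{(I-\mathcal Q)(bZ')\}Z=\sum_{i=1}^n(I_J-Q_i)\,b\,z_iz_i',\qquad 0\le\Lambda\le I. \tag{2}
$$
We compare $\widehat\beta$ with the oracle $\widehat\beta^o=\beta+(I_J-\mathbf e\mathbf e'/J)\varepsilon Z$, which is the LS estimator when the curves are known.

Suppose $\Lambda$ is invertible. Define
$$
w=w(b)=(I-\mathcal Q)\{(\Lambda^{-1}b)Z'\},\qquad v=v(b)=w-bZ',
$$
and put $R=(I-\mathcal Q)F$ and $u=\Lambda^{-1}(RZ)$. Since $wZ=b$, we have $v=w(I-H)$. The normal equations give
$$
\langle b,\widehat\beta-\beta\rangle=\langle w,\varepsilon\rangle+\langle b,u\rangle,\qquad
\langle b,\widehat\beta^o-\beta\rangle=\langle bZ',\varepsilon\rangle, \tag{3}
$$
$$
\langle b,u\rangle=\langle w,F\rangle=\langle w,R\rangle,\qquad
\|w\|^2=\langle b,\Lambda^{-1}b\rangle=\|b\|^2+\|v\|^2. \tag{4}
$$
Let $\sigma^2(b)=\operatorname{Var}(\langle b,\widehat\beta\rangle\mid X)$ and $\xi(b)=\langle b,\widehat\beta-\beta\rangle/\sigma(b)$, with $\xi(b)=0$ if $\sigma(b)=0$. Define $\sigma^o(b)$ and $\xi^o(b)$ in the same way for the oracle.

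**2.3. The theorem of Huang, Wang and Zhang** In this notation the conditions of HWZ are as follows.

- **I.** The vectors $\boldsymbol x_i$ are independent, each is exchangeable, and $S_i$ depends on $X$ only through the unordered values in $\boldsymbol x_i$.
- **II.** $\kappa\le\kappa^*$ for a constant $\kappa^*<1$.
- **III.** $K^*=\max_iE\{\operatorname{trace}(Q_i)-1\}=o(J^{1/2})$.
- **IV.** $\rho^*=\max_iE\|(I_J-Q_i)f_i(\boldsymbol x_i)\|^2/(J-1)\to0$.

Their Theorem 2 assumes that, given $X$, the error vectors of the arrays are independent and normal, with covariances at least $\sigma_*^2I_J$. It concludes that, as $J\to\infty$,
$$
\sup_{b}\ \sup_t\,\big|P\{\xi(b)\le t\}-\Phi(t)\big|\to0, \tag{5}
$$
where $b$ ranges over nonrandom contrasts. They remark, without proof, that normality should be replaceable by Lindeberg's condition.

## 3. Theoretical results

We keep Condition II and introduce three further conditions. Below, $c$ and $C$ are positive constants that depend only on $d$ and on the fixed constants in the hypotheses. They never depend on $n$, $J$, $K$, $\tau$ or $b$.

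**Condition V:** *The vectors $X_1,\dots,X_J$ are independent with values in $[0,1]^n$. For $T\subset\{1,\dots,n\}$, let $\bar P_T$ be the average over $j$ of the laws of $(x_{ij})_{i\in T}$. There are a constant $c_0\in(0,1]$ and a number $\tau=\tau_J\in(0,1]$ such that:*

*(a) $\bar P_{\{i\}}(I)\le|I|/c_0$ for every $i$ and every interval $I$ of length $|I|\ge1/J$;*

*(b) whenever $T$ has $d+1$ elements, $\bar P_T$ dominates $c_0\tau^{-d}$ times Lebesgue measure on the band $\{t\in[0,1]^T:\max_it_i-\min_it_i\le\tau\}$.*

Only averages over genes are constrained. Individual genes may have arbitrary laws, even degenerate ones. In a direct comparison experiment $d=1$, so part (b) concerns only pairs of arrays, however large $n$ is. Some variation between arrays is needed. If $x_{ij}=\mu_j$ for all $i$, then adding $z_i'\gamma(\cdot)$ to $f_i$ has the same effect as adding $\gamma(\mu_j)$ to $\beta_j$.

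**Condition VI:** *For each $i$, the interval $[0,1]$ is divided into nonrandom intervals, called cells, of length at least $1/K$. The space $S_i$ is nonrandom, and its members are polynomials of degree at most $p$ on each cell. Moreover, $(K+\tau^{-1})\log(nJ)\le c_*J$, where $c_*>0$ is a small constant depending only on $d,p,c_0,\kappa^*$.*

This includes regression splines of any fixed degree, with up to order $J/\log(nJ)$ knots.

**Condition VII:** *Given $X$, the $nJ$ errors have mean zero and a covariance matrix whose eigenvalues lie in $[\sigma_*^2,\sigma^{*2}]$, for constants $0<\sigma_*\le\sigma^*<\infty$.*

The errors may thus be heteroscedastic, and correlated across both genes and arrays.

**Example 1.** Let $\mu_1,\dots,\mu_J\in[0,1]$ be fixed abundances, and let every subinterval of $[0,1]$ of length $\tau$ contain between $cJ\tau$ and $CJ\tau$ of them. Let the $x_{ij}\in[0,1]$ be independent. Suppose the density of $x_{ij}$ is at least $c/\tau$ within distance $\tau$ of $\mu_j$, is at most $C/\tau$ everywhere, and vanishes beyond distance $C\tau$. A point of the band is within $\tau$, in every coordinate, of at least $cJ\tau$ abundances. Hence $\bar P_T$ has density at least $c^{d+2}\tau^{-d}$ on the band, and Condition V holds. The gene effects may depend on the abundances in any way. As $\tau\to0$, the sample correlation between two arrays is $1-O(\tau^2)$.

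**3.1. Distribution of $\widehat\beta$** Define
$$
\eta=\frac{K+\tau^{-2}}J,\qquad \rho=\max_i\inf_{g\in S_i}\|f_i-g\|_\infty^2 .
$$
For a contrast $b$, put $B_i(t)=\sum_jb_j'z_i\,1\{x_{ij}>t\}$ and
$$
\Gamma(b)=\|b\|^2+\frac1{J\tau^2}\sum_{i=1}^n\int_0^1B_i(t)^2\,dt. \tag{6}
$$
By Cauchy–Schwarz, $\Gamma(b)\le(1+\tau^{-2})\|b\|^2$. Finally, let
$$
\Delta(b)=\sup_t\big|P\{\xi(b)\le t\mid X\}-\Phi(t)\big|.
$$

**Theorem 1.** *Suppose Conditions II and V to VII hold. There is an event $\mathcal G$, determined by $X$ and of probability at least $1-(nJ)^{-1}$, on which $\Lambda$ is invertible and the following statements hold for all contrasts $b$ simultaneously.*

*(i) The variance and bias satisfy*
$$
\sigma_*^2\|b\|^2\le\sigma^2(b)\le C\,\Gamma(b),\qquad |\langle b,u\rangle|\le C\sqrt{nJ\rho}\;\sigma(b).
$$

*(ii) If the errors are jointly normal given $X$, then $\Delta(b)\le C\sqrt{nJ\rho}$. If instead they are independent given $X$, with bounded third absolute moments, then*
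$$
\Delta(b)\le C\Big\{\sqrt{nJ\rho}+\sqrt\eta+\frac{\max_{i,j}|b_j'z_i|}{\|b\|}\Big\}. \tag{7}
$$

*(iii) The distance from the oracle satisfies*
$$
E\{\langle b,\widehat\beta-\widehat\beta^o\rangle^2\mid X\}\le C\eta(1+nJ\rho)\|b\|_1^2,\qquad
\frac1JE\{\|\widehat\beta-\widehat\beta^o\|^2\mid X\}\le C\Big(\eta+\frac{n\rho}{\tau^2}\Big).
$$

The bound on $\sigma(b)$ does not involve $K$. One may therefore reduce the bias by taking nearly as many knots as there are genes, without knowing $\tau$.

**Corollary 1.** *Suppose Conditions II, V and VII hold and all $f_i\in\mathcal H(\alpha,M)$. Let $S_i$ be the splines of fixed degree $p\ge\alpha-1$ on $K=\lfloor c_*J/\{2\log(nJ)\}\rfloor$ equal cells. Assume*
$$
\tau\ge\frac{2\log(nJ)}{c_*J},\qquad n\log^{2\alpha}(nJ)=o(J^{2\alpha-1}). \tag{8}
$$
*If the errors are jointly normal given $X$, then $\sup_b\Delta(b)\to0$ in probability. The same holds for conditionally independent errors with bounded third absolute moments, provided $\kappa\to0$ and $J\tau^2\to\infty$.*

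This conclusion implies (5). It is stronger because the supremum is taken after conditioning on $X$, so it covers gene sets chosen by filtering on intensity. For fixed $n$, the second requirement in (8) says that $\alpha>1/2$.

Formula (6) shows which comparisons suffer from correlation between arrays. Let $a$ be a unit vector. For the difference $a'(\beta_j-\beta_k)$ between two genes,
$$
\Gamma(b)=2+(J\tau^2)^{-1}\sum_i(a'z_i)^2|x_{ij}-x_{ik}|.
$$
By Theorem 1(iii), under the conditions of Corollary 1 such a difference is estimated as well as by the oracle once $J\tau^2\to\infty$. In contrast, a trend $b_j=(\mu_j-\bar\mu)a$ in Example 1 has $\Gamma(b)\asymp\|b\|^2/\tau^2$.

Our next theorem shows that exchangeability of the genes permits a weaker bias condition, even when the arrays are dependent.

**Theorem 2.** *Suppose Condition VII holds, together with one of the following:*

*(a) Conditions I to IV;*

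*(b) Conditions II, V and VI, with identically distributed $X_j$, $J\tau^2\to\infty$ and $n\rho^*/\tau^2\to0$.*

*Then, for every $\epsilon>0$,*
$$
\sup_bP\{|\xi(b)-\xi^o(b)|>\epsilon\}\to0, \tag{9}
$$
*where $b$ ranges over nonrandom contrasts. In particular, (5) holds if $\kappa\to0$ and the errors are conditionally independent with bounded third absolute moments. It also holds for conditionally normal errors, and in that case the upper bound in Condition VII is not needed.*

By (9), along any sequence of nonrandom contrasts, $\xi(b)$ is asymptotically standard normal if and only if $\xi^o(b)$ is. The oracle statistic is the standardized sum $\sum_{i,j}(b_j'z_i)\varepsilon_{ij}$. Lindeberg's condition for that sum, with independent arrays or independent entries, is therefore sufficient. Thus case (a) contains the normal approximation of HWZ and proves the extension they anticipated, with no relation imposed between $n$ and $J$. In case (b) with $n$ and $\tau$ fixed, the only requirement on the bias is Condition IV.

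**3.2. Optimality of the standard errors** In this subsection the errors are i.i.d. $N(0,\sigma^2)$ and independent of $X$. Infima are over all estimators $\widehat\psi$. Suprema are over $\beta\in\Omega$ and $f_1,\dots,f_n\in\mathcal H(\alpha,M)$.

**Theorem 3.** *Suppose Conditions II, V and VI hold, and $|x_{ij}-x_{kj}|\le C_1\tau$ for all $i,k,j$. Let $\alpha>1/2$ and $J\tau^{2\alpha+1}\ge\kappa$. Then on $\mathcal G$, for every contrast $b$,*
$$
\inf_{\widehat\psi}\ \sup\ P\Big\{|\widehat\psi-\langle b,\beta\rangle|\ge c\sqrt{\Gamma(b)}\ \Big|\ X\Big\}\ge\frac14 .
$$

Under the conditions of both Corollary 1 and Theorem 3, the conditional minimax mean squared error of each contrast therefore has order $\Gamma(b)$. The SLSE attains this order for all contrasts with one choice of knots.

The restriction on $n$ and $\alpha$ in (8) has no counterpart in HWZ. The next result shows that it is a real cost of giving up exchangeability.

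**Theorem 4.** *Let $\alpha>0$, let $J$ be even, and suppose $\nu=J^{1-2\alpha}/\kappa\ge1$. There are an intensity distribution satisfying Condition V with $\tau=1$ and $c_0=1/2$, and a nonrandom contrast $b$, such that*
$$
\inf_{\widehat\psi}\ \sup\ P\Big\{|\widehat\psi-\langle b,\beta\rangle|\ge c\,\nu^{1/(4\alpha+2)}\|b\|\Big\}\ge\frac14 .
$$

Here $\Gamma(b)\le2\|b\|^2$, and $\nu=nJ^{1-2\alpha}/d$ in a balanced experiment. The accuracy given by Theorem 1 and Corollary 1 is thus unattainable by any estimator when $n/J^{2\alpha-1}\to\infty$. For fixed $n$, the threshold is $\alpha=1/2$.

**3.3. Invertibility of the information operator** Theorem 1 rests on the following proposition. It takes the place of Proposition 1 of HWZ, whose proof uses both parts of Condition I.

**Proposition 1.** *Suppose Conditions II, V and VI hold. On an event $\mathcal G$ determined by $X$, of probability at least $1-(nJ)^{-1}$, the operator $\Lambda$ is invertible and every contrast $b$ satisfies*
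$$
\langle b,\Lambda^{-1}b\rangle\le C\,\Gamma(b),\qquad
\|v\|^2\le C\eta\|b\|_1^2,\qquad
\max_j\|v_j\|^2\le C\eta\|v\|^2, \tag{10}
$$
*where $v_j'$ is row $j$ of $v=v(b)$. Moreover, on $\mathcal G$,*
$$
\|\Lambda^{-1}\|_{\rm op}\le C\tau^{-2},\qquad
\operatorname{trace}(\Lambda^{-1}-I)\le CJ\eta,\qquad
\|u\|^2\le C\tau^{-2}\|R\|^2. \tag{11}
$$

Each cycle of the Gauss–Seidel algorithm of HWZ applies $I-\Lambda$ to the current error. By (11), the algorithm converges on $\mathcal G$, with contraction factor at most $1-c\tau^2$.

**3.4. Relationship to other work** The closest result for dependent arrays is that of Jiang, Fan and Fan (2010). They take $z_i$ constant and let intensities differ by a quantity of order $\tau$. Their curve estimator converges pointwise at rate $(J\tau^2)^{-1/2}$, and the same effective sample size $J\tau^2$ appears in (6).

Jochmans and Weidner (2019) compare fixed-effect estimators on a given network with oracle estimators, in terms of the spectral gap of its Laplacian. Theorem 1(iii) is in the same spirit. Here the corresponding spectral bounds must be derived from the intensity distribution, and the gap may vanish.

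Several of our tools are borrowed. Matrix concentration is the usual way to allow nearly as many series terms as observations (Belloni, Chernozhukov, Chetverikov and Kato 2015). Measuring each summand against the expected quadratic form follows Spielman and Srivastava (2011). We combine this with splitting by minorization (Nummelin 1978) and with the Cauchy–Binet identity used in volume sampling (Deshpande, Rademacher, Vempala and Wang 2006). That combination is why Condition V needs only $d+1$ arrays at a time.

The averaging over permutations in Theorem 2 is due to HWZ. Theorem 3 uses one-dimensional subproblems, as in Donoho (1994). Smoothness thresholds resembling that of Theorem 4 occur in the estimation of means with missing data and of treatment effects (Robins, Tchetgen Tchetgen, Li and van der Vaart 2009; Armstrong and Kolesár 2021).

## 4. Discussion

The SLSE supports inference for all gene contrasts when intensities are gene-specific and highly correlated, provided that the overlap condition holds and the curves are undersmoothed. The effect of the correlation on a contrast is described by its cumulative sums along the intensity scale.

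The results have limits. Theorem 1 requires a bounded intensity range and piecewise polynomial spaces, so it is Theorem 2(a), and not Theorem 1, that contains the normal approximation of HWZ. A logarithmic gap remains between Corollary 1 and Theorem 4, and it includes the case $\alpha=1/2$ with $n$ fixed. Theorem 3 determines the order of the risk but not its constant. As in (5), contrasts are standardized by their true conditional standard errors, and we have not studied the estimation of the error variances.

## 5. Appendix

We prove Proposition 1 first, and then Theorems 1 to 4. The proposition needs a system of overlapping intervals and two lemmas.

Put $N=\lceil2/\tau\rceil$, $h=1/N$ and $\delta=\min(h/4,1/K)$. Then $\tau/3\le h\le\tau/2$. For small $c_*$, Condition VI gives
$$
J\delta\ge\log(nJ)/(12c_*)\ge1. \tag{12}
$$
For $\ell=1,\dots,N-1$, intersect $[(\ell-1)h,(\ell+1)h]$ with the cells of array $i$. Call an intersection a *piece* if its length is at least $\delta$, and let $W_{i\ell}$ be the union of these pieces. Only the two outermost intersections can be discarded, and one that contains $0$ or $1$ never is. Hence $W_{i\ell}$ is an interval with $\tau/2\le|W_{i\ell}|\le2h\le\tau$. For each $i$ these intervals cover $[0,1]$, and consecutive ones overlap in length at least $h/2$. Each array has at most $2/\delta\le2J$ pieces.

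For $g=(g_1,\dots,g_n)\in\prod_iS_i$, write $g(X_j)=(g_i(x_{ij}))_{i\le n}$, and let $G$ be the $J\times n$ matrix with rows $g(X_j)'$. Let $U_{i\ell}$ be the uniform law on $W_{i\ell}$. Let $m_{i\ell}$ and $s_{i\ell}^2$ be the mean and variance of $g_i$ under $U_{i\ell}$, and put $\mathcal D_i=\sum_\ell s_{i\ell}^2$.

Expansion in Legendre polynomials shows that a polynomial $q$ of degree at most $p$ satisfies
$$
\sup_Iq^2\le(p+1)^2|I|^{-1}\int_Iq^2 \tag{13}
$$
on any interval $I$. Apply this to the pieces and use $2h/\delta\le8+K\tau$ to get
$$
\sup_{W_{i\ell}}(g_i-m_{i\ell})^2\le C(1+K\tau)s_{i\ell}^2. \tag{14}
$$
Integrating $(m_{i,\ell+1}-m_{i\ell})^2\le2(g_i-m_{i\ell})^2+2(g_i-m_{i,\ell+1})^2$ over the overlap of the two intervals gives
$$
(m_{i,\ell+1}-m_{i\ell})^2\le8(s_{i\ell}^2+s_{i,\ell+1}^2). \tag{15}
$$

**Lemma 1.** *Under Conditions II, V and VI, there is an event $\mathcal G$ of probability at least $1-(nJ)^{-1}$ on which every piece $I$ of every array contains at most $2J|I|/c_0$ intensities of that array, and*
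$$
J\tau\sum_{i=1}^n\mathcal D_i\le C\|G(I-H)\|^2\qquad\text{for all }g\in\textstyle\prod_iS_i. \tag{16}
$$

**Proof.** The count in a piece $I$ is a sum of independent indicators. By (12) and Condition V(a), its mean is at most $J|I|/c_0$. By Chernoff's inequality, it exceeds twice this bound with probability at most $e^{-J\delta/3}$. By (12), the union over at most $2nJ$ pieces has probability at most $(2nJ)^{-1}$ when $c_*$ is small.

To prove (16), we bound $\|G(I-H)\|^2$ below by a sum of independent bounded quadratic forms. Condition II implies $n\ge d+1$. For $a\in\mathbb R^n$ and $|T|=d+1$, let $D_T(a)$ be the determinant of the rows $T$ of the matrix $[Z,a]$. It is a linear function of $(a_i)_{i\in T}$. Since $Z'Z=I_d$, the Cauchy–Binet formula gives
$$
\|(I-H)a\|^2=\det([Z,a]'[Z,a])=\sum_{|T|=d+1}D_T(a)^2. \tag{17}
$$

Each box $\prod_{i\in T}W_{i\ell}$ lies in the band and has volume at least $(\tau/2)^{d+1}$. Almost every point lies in at most two of these boxes. With $c_1=2^{-d-2}c_0$, Condition V(b) therefore gives
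$$
\sum_\ell c_1\tau\bigotimes_{i\in T}U_{i\ell}\le\bar P_T .
$$
Let $\omega_{T\ell}$ be the density of the $\ell$th summand with respect to $\bar P_T$. Choose nonnegative versions such that $\sum_\ell\omega_{T\ell}\le1$ everywhere and $\omega_{T\ell}$ vanishes off its box. Define
$$
q_j(g)=\sum_\ell\sum_T\omega_{T\ell}\big((x_{ij})_{i\in T}\big)\,D_T(g(X_j))^2 .
$$
The $q_j$ are independent nonnegative quadratic forms, and (17) shows that $\sum_jq_j(g)\le\|G(I-H)\|^2$.

Let $m_\ell=(m_{i\ell})_{i\le n}$. The expectation of $\|(I-H)g\|^2$ under $\bigotimes_{i\le n}U_{i\ell}$ is
$$
\mathcal E_\ell(g)=\|(I-H)m_\ell\|^2+\sum_i(1-\kappa_i)s_{i\ell}^2 .
$$
Put $\mathcal E=\sum_\ell\mathcal E_\ell$. The definition of $\omega_{T\ell}$ and a second use of (17) give
$$
\sum_jEq_j(g)=c_1J\tau\,\mathcal E(g). \tag{18}
$$

For an upper bound, fix $j$ and $\ell$. Set $a_i=g_i(x_{ij})$ if $x_{ij}\in W_{i\ell}$, and $a_i=m_{i\ell}$ otherwise. Whenever the weight $\omega_{T\ell}$ of gene $j$ is nonzero, $D_T(g(X_j))=D_T(a)$. By (17), (14) and Condition II, the $\ell$th term of $q_j(g)$ is at most
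$$
\|(I-H)a\|^2\le2\|(I-H)m_\ell\|^2+2\|a-m_\ell\|^2\le C(1+K\tau)\mathcal E_\ell(g).
$$
Summing over $\ell$ gives
$$
q_j(g)\le C(1+K\tau)\mathcal E(g). \tag{19}
$$

We now use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). It implies that if $A_j$ are independent nonnegative-definite $m\times m$ matrices with $\lambda_{\max}(A_j)\le L$ and $\sum_jEA_j=\mu I$, then
$$
P\Big\{\lambda_{\min}\Big(\sum_jA_j\Big)\le\mu/2\Big\}\le m\,e^{-\mu/(8L)}.
$$
By (19), each $q_j$ is well defined on the quotient of $\prod_iS_i$ by the null space of $\mathcal E$. Give this quotient the inner product defined by $\mathcal E$. Its dimension is at most $n(p+1)K$. By (18) and (19), the inequality $\sum_jq_j\ge(c_1J\tau/2)\mathcal E$ fails with probability at most
$$
n(p+1)K\exp\{-cJ/(K+\tau^{-1})\}.
$$
By Condition VI, this is at most $(2nJ)^{-1}$ when $c_*$ is small. Since $\mathcal E\ge(1-\kappa^*)\sum_i\mathcal D_i$, we obtain (16). This proves Lemma 1.

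**Lemma 2.** *On $\mathcal G$, for all $g\in\prod_iS_i$ and all contrasts $b$,*
$$
\max_{j,k}\|g(X_j)-g(X_k)\|^2\le C\eta\|G(I-H)\|^2, \tag{20}
$$
$$
\langle bZ',G\rangle^2\le C\,\Gamma(b)\|G(I-H)\|^2. \tag{21}
$$

**Proof.** The oscillation of $g_i$ on $[0,1]$ is at most
$$
2\max_\ell\sup_{W_{i\ell}}|g_i-m_{i\ell}|+\sum_\ell|m_{i,\ell+1}-m_{i\ell}|.
$$
By (14), (15) and Cauchy–Schwarz, its square is at most $C(1+K\tau+N)\mathcal D_i\le CJ\tau\eta\,\mathcal D_i$. Summing over $i$ and using (16) gives (20).

For (21), let $\bar g_i$ be the continuous function that equals $m_{i\ell}$ at $\ell h$, is linear between these points, and is constant on $[0,h]$ and on $[1-h,1]$. By (15),
$$
\int_0^1\Big(\frac{d\bar g_i}{dt}\Big)^2dt\le C\mathcal D_i/\tau. \tag{22}
$$
The bound on counts in Lemma 1, together with (13), gives
$$
\sum_{j:\,x_{ij}\in W_{i\ell}}\{g_i(x_{ij})-m_{i\ell}\}^2\le CJ\int_{W_{i\ell}}(g_i-m_{i\ell})^2\le CJ\tau s_{i\ell}^2 .
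$$
Also, $W_{i\ell}$ contains at most $CJ\tau$ intensities of array $i$. On $W_{i\ell}$, the difference $|\bar g_i-m_{i\ell}|$ is at most the larger of the adjacent increments of the means. Summing over $\ell$ and using (15),
$$
\sum_j(g_i-\bar g_i)^2(x_{ij})\le CJ\tau\,\mathcal D_i. \tag{23}
$$
Since $\sum_jb_j=0$,
$$
\langle bZ',G\rangle=\sum_{i,j}(b_j'z_i)(g_i-\bar g_i)(x_{ij})+\sum_i\int_0^1B_i(t)\frac{d\bar g_i}{dt}\,dt .
$$
Cauchy–Schwarz, (22), (23) and $\|bZ'\|=\|b\|$ show that $\langle bZ',G\rangle^2\le C\,\Gamma(b)J\tau\sum_i\mathcal D_i$. Now (16) gives (21). This proves Lemma 2.

**Proof of Proposition 1.** Work on $\mathcal G$. If $b\in\Omega$ and $\Lambda b=0$, then $\|(I-\mathcal Q)(bZ')\|^2=\langle b,\Lambda b\rangle=0$. Thus $bZ'=G$ for some $g\in\prod_iS_i$, and $G(I-H)=0$. By (20), all rows of $G$ are equal. They sum to zero, so $G=0$ and $b=GZ=0$. Hence $\Lambda$ is invertible.

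Given a contrast $b$, let $G=-\mathcal Q\{(\Lambda^{-1}b)Z'\}$, and let $g$ be a corresponding element of $\prod_iS_i$. Then $v=w(I-H)=G(I-H)$. Since $w=bZ'+v$ is orthogonal to $G$,
$$
\|v\|^2=\langle v,G\rangle=-\langle bZ',G\rangle. \tag{24}
$$
By (21), $\|v\|^2\le C\,\Gamma(b)$. With (4), this gives the first inequality in (10).

Next, (20) gives
$$
|\langle bZ',G\rangle|=\Big|\sum_j(Zb_j)'\{g(X_j)-g(X_1)\}\Big|\le C\sqrt\eta\,\|b\|_1\|v\|.
$$
With (24), this gives the second inequality in (10).

The columns of $w$ sum to zero, because each $S_i$ contains the constants. The same is then true of $v$, so
$$
v_j=J^{-1}\sum_k(I-H)\{g(X_j)-g(X_k)\}.
$$
The third inequality in (10) follows from (20).

The first bound in (11) follows from $\Gamma(b)\le2\tau^{-2}\|b\|^2$. For the second, let $b^{jk}$ be the projection onto $\Omega$ of the matrix with a single one in position $(j,k)$. Then $\|b^{jk}\|_1\le2$, and
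$$
\operatorname{trace}(\Lambda^{-1}-I)=\sum_{j,k}\|v(b^{jk})\|^2\le CJ\eta .
$$
For the third, (4) gives $\|u\|^2=\langle w(u),R\rangle\le\|\Lambda^{-1}\|_{\rm op}^{1/2}\|u\|\,\|R\|$. This proves Proposition 1.

**Proof of Theorem 1.** By Condition VII, $\sigma_*\|w\|\le\sigma(b)\le\sigma^*\|w\|$. The variance bounds in (i) follow from (4) and (10). Since $\|R\|^2\le nJ\rho$, we also have
$$
|\langle b,u\rangle|\le\|w\|\,\|R\|\le\sqrt{nJ\rho}\;\sigma(b)/\sigma_* .
$$

By (3), $\xi(b)$ equals $\langle w,\varepsilon\rangle/\sigma(b)$ plus the shift $\langle b,u\rangle/\sigma(b)$. The shift adds at most $C\sqrt{nJ\rho}$ to the Kolmogorov distance from $\Phi$. For normal errors the first term is exactly standard normal.

For independent errors, the Berry–Esseen theorem bounds the Kolmogorov distance of the first term by a constant times the sum of the third absolute moments of its summands. That sum is at most $C\max_{i,j}|w_{ji}|/\|w\|$. By (10),
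$$
|w_{ji}|\le|b_j'z_i|+C\sqrt\eta\,\|v\|.
$$
Since $\|w\|\ge\max(\|b\|,\|v\|)$, we obtain (7).

For (iii), (3) gives
$$
\langle b,\widehat\beta-\widehat\beta^o\rangle=\langle v,\varepsilon\rangle+\langle b,u\rangle. \tag{25}
$$
The first term has conditional variance at most $C\eta\|b\|_1^2$. Let $G^*$ be formed from best uniform approximations to the $f_i$ in $S_i$. Its difference from $F$ has entries bounded by $\sqrt\rho$, and $w$ is orthogonal to $G^*$. Therefore
$$
|\langle b,u\rangle|=|\langle bZ'+v,F-G^*\rangle|\le\|b\|_1\sqrt{n\rho}+\|v\|\sqrt{nJ\rho}\le C\|b\|_1\sqrt{\eta\,nJ\rho},
$$
where we used (10) and $J\eta\ge1$. This gives the first bound in (iii). Squaring (25) and summing over $b=b^{jk}$ gives
$$
E\{\|\widehat\beta-\widehat\beta^o\|^2\mid X\}\le\sigma^{*2}\operatorname{trace}(\Lambda^{-1}-I)+\|u\|^2.
$$
The second bound now follows from (11). This proves Theorem 1.

**Proof of Corollary 1.** The choice of $K$ and the first part of (8) imply Condition VI. Splines of degree $p\ge\alpha-1$ on $K$ equal cells approximate members of $\mathcal H(\alpha,M)$ uniformly within $CK^{-\alpha}$ (Schumaker 1981, Chapter 6). Hence $nJ\rho\to0$ by (8). The last term in (7) is at most $\sqrt\kappa$, and $\eta\to0$ when $J\tau^2\to\infty$. Theorem 1(ii) gives both assertions.

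**Proof of Theorem 2.** When $\Lambda$ is invertible, let $\zeta(b)=\|v(b)\|^2+\langle b,u\rangle^2$. This is a nonnegative quadratic form on $\Omega$ with trace
$$
\zeta^*=\operatorname{trace}(\Lambda^{-1}-I)+\|u\|^2.
$$
Set $\zeta(b)=\zeta^*=\infty$ when $\Lambda$ is singular.

We first show that $\zeta^*/J\to0$ in probability. In case (b), this follows from (11), from $\eta\to0$ and from $E\|R\|^2\le nJ\rho^*$.

In case (a), Proposition 1(ii) of HWZ states that $\Lambda$ is invertible with probability tending to one and that $\|\Lambda^{-1}\|_{\rm op}=O_P(1)$. Their Lemma 4 states that $E\|RZ\|^2=\sum_i\kappa_iE\|(I_J-Q_i)f_i(\boldsymbol x_i)\|^2$, which is at most $dJ\rho^*$. Therefore
$$
\zeta^*\le\|\Lambda^{-1}\|_{\rm op}\sum_i\kappa_i\{\operatorname{trace}(Q_i)-1\}+\|\Lambda^{-1}\|_{\rm op}^2\|RZ\|^2=O_P(K^*+J\rho^*)=o_P(J).
$$

In both cases, the law of $X$ is invariant under a permutation $\pi$ of its rows. Such a permutation replaces $Q_i$ by $\pi Q_i\pi'$ and $R$ by $\pi R$. Hence $\zeta(\pi b)$ has the same law as $\zeta(b)$.

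For $a,b\in\Omega$, the average of $\langle a,\pi b\rangle^2$ over all permutations is
$$
\frac{\operatorname{trace}(a'a\,b'b)}{J-1}\le\frac{\|a\|^2\|b\|^2}{J-1}.
$$
Writing $\zeta$ as a sum of squared linear forms, we see that the average of $\zeta(\pi b)$ is at most $\|b\|^2\zeta^*/(J-1)$. By Jensen's inequality,
$$
\sup_bE\min\{1,\zeta(b)/\|b\|^2\}\le E\min\{1,\zeta^*/(J-1)\}\to0. \tag{26}
$$

By (25), (26) and the conditional Chebyshev inequality, $\langle b,\widehat\beta-\widehat\beta^o\rangle=o_P(\|b\|)$ uniformly in $b$. Also $|\sigma(b)-\sigma^o(b)|\le\sigma^*\|v\|=o_P(\|b\|)$, while $\sigma^o(b)\ge\sigma_*\|b\|$ and $\xi^o(b)$ has unit variance. Together these facts give (9).

For conditionally independent errors with bounded third absolute moments, the Berry–Esseen theorem puts the law of $\xi^o(b)$ within $C\sqrt\kappa$ of $\Phi$. So (5) holds when $\kappa\to0$.

For normal errors and invertible $\Lambda$, the statistic $\xi(b)$ is conditionally normal with unit variance. Its conditional mean is at most $\sqrt{\zeta(b)}/(\sigma_*\|b\|)$ in absolute value. Thus (5) follows from (26), without use of $\sigma^*$. This proves Theorem 2.

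The lower bounds use the standard two-point argument in the following form.

**Lemma 3.** *Let the errors be i.i.d. $N(0,\sigma^2)$ and independent of $X$. Suppose $\beta^1\in\Omega$ and $f_1^1,\dots,f_n^1\in\mathcal H(\alpha,M)$ give the conditional mean matrix $\Theta=E(Y\mid X)$, with $E\|\Theta\|^2\le\sigma^2$. Then every estimator of $\langle b,\beta\rangle$ has error at least $|\langle b,\beta^1\rangle|/2$ with probability at least $1/4$, either at this parameter or at the zero parameter. The same holds conditionally on $X$ if $\|\Theta\|^2\le\sigma^2$.*

**Proof.** The Kullback–Leibler divergence between the two laws is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two error probabilities therefore sum to at least $1/2$. This proves Lemma 3.

**Proof of Theorem 3.** Fix $X$ in $\mathcal G$ and put $\mu_j=x_{1j}$. By Lemma 1, any interval of length $O(\tau)$ contains $O(J\tau)$ of the $\mu_j$.

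Let $\phi$ be a fixed even, infinitely differentiable probability density supported on $[-1,1]$, and let $\phi_\tau=\tau^{-1}\phi(\cdot/\tau)$. Define the $\mathbb R^d$-valued functions
$$
B(t)=\sum_jb_j1\{\mu_j>t\},\qquad \widetilde B=\phi_\tau*B,
$$
and put $A^2=\int_{\mathbb R}\|\widetilde B\|^2$. The function $B$ vanishes outside $[0,1]$, because $\sum_jb_j=0$.

The coefficient of $b_j$ in $\widetilde B(t)$ lies in $[0,1]$. It equals $1\{x_{ij}>t\}$ unless $|\mu_j-t|\le C_2\tau$, where $C_2=\max(C_1,1)$. By Cauchy–Schwarz,
$$
\{B_i(t)-z_i'\widetilde B(t)\}^2\le C\kappa_iJ\tau\sum_j\|b_j\|^21\{|\mu_j-t|\le C_2\tau\}.
$$
Integrating over $t$ and summing over $i$ gives
$$
\Gamma(b)\le C\|b\|^2+\frac{2A^2}{J\tau^2}. \tag{27}
$$

The alternative $\beta^1=\sigma b/\|b\|$, $f_i^1=0$ satisfies the conditions of Lemma 3, with $\langle b,\beta^1\rangle=\sigma\|b\|$. In view of (27), it remains to find, when $A>0$, an alternative with $|\langle b,\beta^1\rangle|\ge cA/\sqrt{J\tau^2}$.

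Let $\gamma$ be the antiderivative of $\dot\gamma=\phi_\tau*\widetilde B$ for which $\sum_j\gamma(\mu_j)=0$. Since $\phi$ is even,
$$
\sum_jb_j'\gamma(\mu_j)=\int B(t)'\dot\gamma(t)\,dt=A^2,\qquad \int\|\dot\gamma\|^2\le A^2. \tag{28}
$$
Consequently $\|\gamma\|\le A$ on $[0,1]$, and $\|\gamma(s)-\gamma(t)\|\le A|s-t|^{1/2}$. Cauchy–Schwarz in the convolution gives $\sup\|\gamma^{(l)}\|\le C_lA\tau^{1/2-l}$ for $l\ge1$.

Let $k=\lceil\alpha\rceil-1$ and $r=|s-t|/\tau$. The increment $\|\gamma^{(k)}(s)-\gamma^{(k)}(t)\|$ is at most $CA\tau^{1/2}\min(r^{1/2},r)$ if $k=0$, and at most $CA\tau^{1/2-k}\min(1,r)$ if $k\ge1$. Since $\alpha>1/2$, in both cases it is at most $CA\tau^{1/2-\alpha}|s-t|^{\alpha-k}$. It follows that
$$
z_i'\gamma\in\mathcal H\big(\alpha,\ C\sqrt\kappa\,A\tau^{1/2-\alpha}\big).
$$

Take $\theta=c/(A\sqrt{J\tau^2})$, $f_i^1=\theta z_i'\gamma$ and $\beta_j^1=-\theta\gamma(\mu_j)$. Then $\beta^1\in\Omega$. Since $J\tau^{2\alpha+1}\ge\kappa$, the curves lie in $\mathcal H(\alpha,M)$ for small $c$. Moreover,
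$$
\|\Theta\|^2=\theta^2\sum_{i,j}\big[z_i'\{\gamma(x_{ij})-\gamma(\mu_j)\}\big]^2
\le\theta^2\sum_i\kappa_i\sum_jC_1\tau\int_{|t-\mu_j|\le C_1\tau}\|\dot\gamma\|^2
\le C\theta^2J\tau^2A^2 .
$$
This is at most $\sigma^2$ for small $c$. By (28), $|\langle b,\beta^1\rangle|=\theta A^2=cA/\sqrt{J\tau^2}$. Applying Lemma 3 to the better of the two alternatives proves Theorem 3.

**Proof of Theorem 4.** For $j\le J/2$, let $x_{ij}=t_j=(2j-1)/J$ on every array. For $j>J/2$, let the $x_{ij}$ be i.i.d. uniform on $[0,1]$. An interval of length $|I|\ge1/J$ contains at most $3J|I|/2$ of the $t_j$, so $\bar P_{\{i\}}(I)\le2|I|$. Also, $\bar P_T$ dominates half of Lebesgue measure. Thus Condition V holds with $\tau=1$ and $c_0=1/2$.

Fix a unit vector $a\in\mathbb R^d$. Put $b_j=a$ for $j\le J/2$ and $b_j=-a$ otherwise, so that $\|b\|^2=J$. Let $\chi$ be an infinitely differentiable function supported in $(-1,1)$, with $0\le\chi\le\chi(0)=1$. Set
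$$
r=J^{-1}\nu^{-1/(2\alpha+1)}\le J^{-1},\qquad g(x)=r^\alpha\sum_{j\le J/2}\chi\Big(\frac{x-t_j}{r}\Big).
$$
The summands have disjoint supports. Hence $g\in\mathcal H(\alpha,C)$, $g(t_j)=r^\alpha$ and $\int g^2\le Jr^{2\alpha+1}=\kappa/J$.

Take $\theta=c/\sqrt\kappa$ and
$$
f_i^1=\theta\,(z_i'a)\,(g-r^\alpha/2),\qquad \beta^1=-\theta r^\alpha b/2 .
$$
The curves lie in $\mathcal H(\alpha,M)$ for small $c$. The conditional mean of $y_{ij}$ is zero for $j\le J/2$, and is $\theta(z_i'a)g(x_{ij})$ for $j>J/2$. Therefore
$$
E\|\Theta\|^2=\theta^2\,\frac J2\int g^2\le\frac{c^2}2\le\sigma^2
$$
for small $c$. Since $r^{2\alpha+1}=\kappa/J^2$,
$$
|\langle b,\beta^1\rangle|=\frac{\theta r^\alpha J}2=\frac c2\,r^{-1/2}=\frac c2\,\nu^{1/(4\alpha+2)}\|b\|.
$$
Lemma 3 now proves Theorem 4.
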